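# On the Expressive Power of Probabilistic Circuits with Few Shared Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic circuit (PC) differs from a tree through its *shared nodes*, the internal nodes with more than one parent. Yin and Zhao showed that all sharing can be removed from a polynomial-size PC on $n$ variables at size $n^{O(\log n)}$. We determine how far this bound can be improved when there is little sharing to remove, or when some sharing may remain. All our PCs are smooth and decomposable, with nonnegative weights.

First, converting a PC of size $s$ with $2\le k\le s$ shared nodes into a tree has worst-case cost $s^{\Theta(\lambda)}$, where
$$\lambda=1+\frac{\log k}{\log(2+\log s/\log k)}.$$
The lower bound holds even if the tree may err by $1/3$ in total variation. Thus the worst-case cost is polynomial exactly when $k$ is polylogarithmic in $s$. Second, for PCs of size $\mathrm{poly}(k)$, exactly reducing the number of shared nodes from $k$ to $k-j$ is possible in size $\mathrm{poly}(k)\,j^{O(\log j)}$ and can require size $j^{\Omega(\log j)}$. Third, for a constant $c>0$, there are PCs of size $O(n)$ such that every equivalent PC with at most $cn$ shared nodes has size $n^{\Omega(\log n)}$.

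## 1 Introduction

Probabilistic circuits, also called sum-product networks [12], represent a distribution by a directed acyclic graph (DAG) of sums and products. They compute marginals in time linear in their size. Many structure learners build a tree [4], and some then merge similar subtrees so that one node serves several parents [13]. Call an internal node with more than one parent *shared*. A tree has no shared nodes, each merge creates at most one, and in a general PC a constant fraction of the nodes may be shared.

Yin and Zhao [20] compared the two ends of this range. They proved that every polynomial-size PC on $n$ variables has an equivalent tree of size $n^{O(\log n)}$, and asked whether this size can be reduced. For unrestricted DAGs it cannot, because the formula lower bound of Shamir and Snir [17] carries over to PCs. These results say little about the circuits in between, which are the ones that a merging learner produces. How much can $k$ shared nodes save over a tree? How many shared nodes must remain if the quasi-polynomial cost is to be avoided?

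### 1.1 Our Contributions

We answer both questions up to constant factors in the exponents. For $2\le k\le s$, put
$$\lambda(s,k)=1+\frac{\log k}{\log\left(2+\frac{\log s}{\log k}\right)}.$$

**Removing all sharing.** Unfolding a PC of size $s$ with $k$ shared nodes gives a tree with at most $s^{k+1}$ leaves. Sections 3 and 4 find the correct exponent.

**Theorem 1.1 (Informal).** *Every PC of size $s$ with $k$ shared nodes has an equivalent tree of size $s^{O(\lambda(s,k))}$. For some such PCs, every tree within total variation distance $1/3$ has size $s^{\Omega(\lambda(s,k))}$.*

In particular, polylogarithmically many merges never give a superpolynomial advantage over trees, and any faster-growing number can. At $k=s^{\Omega(1)}$ the exponent is $\Theta(\log s)$, so the theorem recovers the size bound of [20].

The usual depth reduction pays a factor $\mathrm{poly}(s)$ to halve the degree. We measure a subcircuit by its number of shared nodes and cut at about $r=2+\log s/\log k$ of them at once. There are only $k^{O(r)}=\mathrm{poly}(s)$ ways to do so, and the measure falls by a factor $r$.

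**Removing some sharing.** Sections 3 and 5 give the cost of saving $j$ shared nodes.

**Theorem 1.2 (Informal).** *A PC of size $\mathrm{poly}(k)$ with $k$ shared nodes has an equivalent PC with at most $k-j$ shared nodes and size $\mathrm{poly}(k)\,j^{O(\log j)}$. For some such PCs, size $j^{\Omega(\log j)}$ is necessary.*

One can therefore always save $2^{O(\sqrt{\log k})}$ shared nodes at polynomial cost, and in general no more. Saving $k^{0.01}$ of them can already cost $k^{\Omega(\log k)}$.

**A lower bound with linear sharing.** The hard PC in Theorem 1.2 is much larger than its number of shared nodes. Our last result removes this slack.

**Theorem 1.3 (Informal).** *There are a constant $c>0$ and PCs of size $O(n)$ on $n$ variables such that every equivalent PC with at most $cn$ shared nodes has size $n^{\Omega(\log n)}$. If total variation error $1/3$ is allowed, the same size bound holds, for other PCs of size $O(n)$, with $n^{1-\delta}$ shared nodes for any fixed $\delta>0$.*

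So the upper bound of [20] cannot be improved even if the output may keep a number of shared nodes proportional to the size of the input. The new circuit may choose its shared nodes freely, and they need not resemble those of the original. Our hard distributions are random paths in a graph. We show that any one shared node can be disabled by deleting one vertex, and we choose a graph that stays hard for trees after many deletions.

### 1.2 More Related Work

The upper bound of [20] adapts the depth reductions of Valiant, Skyum, Berkowitz and Rackoff [19] and of Raz and Yehudayoff [15]. Our recursion uses the same partial derivatives. Its way of cutting a parse tree is modelled on the critical vertices and bridges used in parallel tree contraction [3]. Jansen and Sarma [6] balance circuits of bounded treewidth, which include circuits with a constant number of shared nodes.

Lower bounds of $n^{\Omega(\log n)}$ for trees are known for monotone formulas [17] and for multilinear formulas [14]. Unfolding extends them to superpolynomial bounds for $o(\log n)$ shared nodes. We know of no earlier tight bounds in terms of the number of shared nodes. The lower bound of [20], which builds on [2], restricts depth instead.

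Komarath, Pandey and Rahul [8] showed that treedepth governs the monotone formula size of homomorphism polynomials of fixed graphs, and Bhargav et al. [1] treated bounded depth. The counting in Section 4 is an argument of this kind, in the parse-tree tradition of Jerrum and Snir [7]. Section 5 uses Schnitger's depth-robust graphs [16], which concern a question raised by Valiant [18]. It also uses a way of routing around deleted vertices due to Leighton and Maggs [9]. Leland and Choi [10] study other obstacles to approximating distributions by PCs, and Martens and Medabalimi [11] prove lower bounds for unrestricted PCs.

## 2 Preliminaries

**Notation.** Logarithms are in base two. Edges of a circuit point from parents to children. Its *size* is its number of nodes and edges. We write $\Phi_u$ for the subcircuit of $\Phi$ rooted at $u$, including $u$, and $f_u$ for the polynomial it computes.

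**Probabilistic circuits.** A PC on Boolean variables $X_1,\dots,X_n$ has leaves labelled by indicators $x_i$ or $\bar x_i$, product nodes, and sum nodes with positive edge weights. The *scope* of a node is the set of variables below it. Every PC is *smooth*, meaning that the children of a sum have equal scopes. It is also *decomposable*, meaning that the children of a product have disjoint scopes.

Each monomial of the root then describes one assignment, and the normalized coefficients form a distribution. Two PCs are *equivalent* if their distributions are equal. We may assume that the weights at each sum node add up to one [21].

**Shared nodes.** An internal node is *shared* if it has at least two incoming edges. Leaves are not counted, since copying them changes the size by a constant factor. A *tree PC* has no shared nodes. Making products binary creates no shared nodes and changes the size by a constant factor.

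Let $\mathcal G$ consist of the root and the shared nodes. The *private formula* $F_g$ of $g\in\mathcal G$ is obtained by descending from $g$ and stopping at leaves and at shared nodes. A shared node $c$ reached in this way becomes a leaf with the symbol $y_c$. In a PC of size $s$, the private formulas have at most $s$ leaves in total.

**Parse trees and partial derivatives.** A *parse tree* of $v$ starts at $v$ and keeps one child of each sum and all children of each product. The polynomial $f_v$ is the sum of the weighted monomials of these parse trees. By decomposability, no node occurs twice in a parse tree.

A *context* from $v$ to $w$ is a parse tree of $v$ that contains $w$, with the part below $w$ removed. The partial derivative $\partial_w f_v$ is the sum of the weighted monomials of these contexts, where $w$ contributes the factor 1. In particular, $\partial_v f_v=1$.

**Monotone circuits.** A monotone circuit uses sums, products and nonnegative constants. It is a *formula* if it is a tree. We always delete zero-weight edges, nodes that compute zero, and unreachable nodes. We use the following standard observation.

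**Lemma 2.1.** *For every node $u$ of a monotone circuit there is a monomial $\mathfrak c$ such that $\mathfrak c\mathfrak m$ is a monomial of the output for every monomial $\mathfrak m$ of $f_u$.*

*Proof.* Follow a path from $u$ to the root. At each product, multiply by one monomial from each of the other children. Nothing cancels. ∎

Suppose a monotone circuit computes the polynomial of a PC. By Lemma 2.1, all monomials of any one node involve the same Boolean variables, each exactly once. After constants are absorbed into weights, the circuit is therefore smooth and decomposable. This step adds no shared nodes. So for upper bounds it suffices to construct monotone circuits. A formula with $t$ leaves has size $O(t)$ after unary nodes are contracted.

## 3 Universal Upper Bounds

**Theorem 3.1.** *Let $2\le k\le s$. Every PC of size at most $s$ with at most $k$ shared nodes has an equivalent tree PC of size $s^{O(\lambda(s,k))}$.*

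**Theorem 3.2.** *Let $\Phi$ be a PC of size $s$ with at most $k$ shared nodes, and let $2\le j\le k$. If $j\le\sqrt k$, then $\Phi$ has an equivalent PC with at most $k-j$ shared nodes and size $s^2j^{O(\log j)}$. If $s\le\mathrm{poly}(k)$, then size $\mathrm{poly}(k)\,j^{O(\log j)}$ suffices for every $j\le k$.*

Both proofs select parse trees from a private formula. For sets $C\subseteq H$ of shared nodes, consider the parse trees of $F_g$ that use the symbols of all nodes in $C$ and of no node in $H\setminus C$. Let $F_g[C,H]$ be their sum, with $y_c$ replaced by 1 for $c\in C$. The three lemmas of this section are proved in Appendix A.

**Lemma 3.3.** *$F_g[C,H]$ has a monotone formula with no more leaves than $F_g$. Every symbol in that formula occurs in one of the selected parse trees.*

### 3.1 Construction of the Tree

For $u\in\mathcal G$, let $\mu(u)$ be the number of nodes of $\mathcal G$ in $\Phi_u$. Nodes with disjoint scopes have no common descendant. Hence, if $c_1,\dots,c_h\in\mathcal G$ are proper descendants of $u$ with pairwise disjoint scopes, then
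$$\mu(u)>\mu(c_1)+\dots+\mu(c_h).\tag{1}$$

For an integer $\theta\ge1$, let $t(\theta)$ be the least positive integer such that each of the following has a monotone formula over the indicators with at most $t(\theta)$ leaves:

- $f_v$, for $v\in\mathcal G$ with $\mu(v)<\theta$;
- $\partial_w f_v$, for $v,w\in\mathcal G$ with $w\in\Phi_v$ and $\mu(v)-\mu(w)<\theta$.

Then $t(1)=1$, since the only polynomial concerned is $\partial_vf_v=1$. Put $K=k+2$, and let $r\ge2$ be an integer.

**Lemma 3.4.** *If $v\in\mathcal G$ and $\mu(v)<r\theta$, then $f_v$ has a monotone formula with at most $K^{6r}(s+2r)\,t(\theta)$ leaves.*

**Lemma 3.5.** $t(r\theta)\le K^{8r}(s+2r)^2\,t(\theta)$.

*Proof of Theorem 3.1.* Take $r=2+\lceil\log s/\log k\rceil$. Since $K\le k^2$, we have $K^r\le k^6s^2\le s^8$. Lemma 3.5 therefore gives $t(r\theta)\le s^{O(1)}t(\theta)$.

Let $R=\lceil\log K/\log r\rceil$, so that $R\le2\lambda(s,k)$. The root has $\mu\le k+1<r^R$. Its polynomial thus has a monotone formula with at most $t(r^R)\le s^{O(R)}$ leaves. ∎

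### 3.2 Removing Only Some Shared Nodes

*Proof of Theorem 3.2.* Let $j\le\sqrt k$. We may assume that there are at least $k-j+1\ge(j-1)^2+1$ shared nodes. Order them by descent. This partial order contains a chain or an antichain $J$ with $j$ elements.

For $g\in J$, every parse tree of $F_g$ uses at most one symbol from $J$. For an antichain it uses none. For a chain, any two members have overlapping scopes, so decomposability applies. Consequently
$$F_g=B_g+\sum_{g'\in J}A_{gg'}\,y_{g'},\qquad B_g=F_g[\varnothing,J],\quad A_{gg'}=F_g[\{g'\},J].$$
By Lemma 3.3, each coefficient has a formula with at most $s$ leaves and no symbols from $J$. The matrix $A$ is strictly triangular in a topological order, so
$$(f_g)_{g\in J}=\sum_{h=0}^{j-1}A^hB,$$
where each remaining symbol $y_c$ stands for $f_c$.

Splitting a matrix power into two nearly equal halves recursively gives a formula for each entry of $A^h$. It has at most $(2j)^{\lceil\log j\rceil}$ occurrences of entries of $A$. Thus each $f_g$ with $g\in J$ has a formula with $s\,j^{O(\log j)}$ leaves. After zero terms are deleted, it mentions only indicators and shared descendants of $g$ outside $J$.

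Substitute a fresh copy of this formula for every occurrence of $y_g$ in the private formulas of $\mathcal G\setminus J$. The result is acyclic and has size $s^2j^{O(\log j)}$. Its only shared nodes are original shared nodes outside $J$.

If $j>\sqrt k$ and $s\le\mathrm{poly}(k)$, Theorem 3.1 gives a tree of size $k^{O(\log k)}=j^{O(\log j)}$. ∎

## 4 A Matching Lower Bound for Trees

**Theorem 4.1.** *For all sufficiently large $s$ and all $2\le k\le s$, there is a PC of size at most $s$ with at most $k$ shared nodes such that every tree PC within total variation distance $1/3$ of it has size $s^{\Omega(\lambda(s,k))}$.*

**Corollary 4.2.** *Let $2\le k(s)\le s$. PCs of size $s$ with at most $k(s)$ shared nodes always have equivalent trees of size $\mathrm{poly}(s)$ if and only if $k(s)=(\log s)^{O(1)}$.*

*Proof.* If $k\le(\log s)^C$, then $\log s/\log k\ge\sqrt{\log s}$ for large $s$, and so $\lambda\le1+2C$. Conversely, $\lambda\ge\log k/\log(2+\log s)$. Apply Theorems 3.1 and 4.1. ∎

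We need two lemmas, proved in Appendix B. The first removes the errors of an approximating PC when the support of the target satisfies linear equations.

**Lemma 4.3.** *Let $\sigma:\mathbb Z^n\to\mathbb Z^N$ be linear, and let $P$ be supported on $\mathcal C=\{x\in\{0,1\}^n:\sigma(x)=\sigma_0\}$. Let $\Psi$ be a PC within total variation distance $1/3$ of $P$. Then there is a PC of size $O(|\Psi|)$, with no more shared nodes than $\Psi$, whose support $\mathcal S$ satisfies $\mathcal S\subseteq\mathcal C$ and $P(\mathcal S)\ge1/3$.*

The second lemma is combinatorial. A *decomposition* of an undirected tree $\mathcal T$ is a rooted tree whose nodes $u$ have at most two children and carry sets $U(u)\subseteq V(\mathcal T)$. The root carries all vertices, and each leaf carries at most one. The set of an internal node is the disjoint union of the sets of its children. A node *separates* an edge of $\mathcal T$ if it has two children and they carry one endpoint each.

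**Lemma 4.4.** *Let $U_1,\dots,U_m\subseteq U(u)$ be connected sets in $\mathcal T$ that have a common vertex and at least two vertices each. There are an index $i$ and a node $u'$ at or below $u$ such that $U_i\subseteq U(u')$, and each of $U_1,\dots,U_m$ contains an edge separated by a node on the path from $u$ to $u'$.*

**The hard distribution.** Let $m,q\ge2$ and $d\ge1$, and let $\mathcal T$ be the complete $m$-ary tree of height $d$. For each vertex $v$ and each labelling $\alpha$ of the edges at $v$ by elements of $[q]$, introduce a Boolean variable $X_{v,\alpha}$. Draw a uniform labelling $a$ of all edges. Set $X_{v,\alpha}=1$ exactly when $a$ agrees with $\alpha$ at $v$. Call the resulting distribution $P$.

For a vertex $v$ whose parent edge has label $i$, let $g_{v,i}$ be the uniform mixture, over all $\alpha$ consistent with $i$, of
$$x_{v,\alpha}\prod_{\alpha'\ne\alpha}\bar x_{v,\alpha'}\prod_{c\text{ a child of }v}g_{c,\alpha(vc)}.$$
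At the root, mix over all $\alpha$. This is a PC for $P$ of size $O(m^dq^{2m+2})$. Only the nodes $g_{v,i}$ can be shared, and there are at most $2qm^d$ of them.

**Proposition 4.5.** *Every tree PC within total variation distance $1/3$ of $P$ has size $\Omega(q^{(m-1)d})$.*

*Proof.* The support of $P$ is cut out of the Boolean cube by linear equations. For each vertex $v$, the variables $X_{v,\alpha}$ sum to one. For each edge and each label, the variables assigning that label to the edge have the same sum at both endpoints.

Apply Lemma 4.3, set every negated indicator to 1, and make products binary. We obtain a monotone formula. Each of its monomials has the form $\prod_v x_{v,a|_v}$ for a labelling $a$, and at least a third of all labellings occur.

By Lemma 2.1, all monomials of a node $u$ involve the same set $U(u)$ of vertices. They also agree on the labels of the edges leaving $U(u)$, because the completing monomial fixes those labels. Every parse tree is therefore a decomposition of $\mathcal T$. All labellings with a parse tree through a given node agree on the edges that this node separates.

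Call a leaf of the formula *rich* if its ancestors separate at least $(m-1)d$ distinct edges. At most a $q^{-(m-1)d}$ fraction of labellings have a parse tree through a given rich leaf. It remains to show that every parse tree has a rich leaf.

Start at the roots of $\mathcal T$ and of the parse tree. Suppose the current node $u$ carries the entire subtree of the current vertex $v$, and let $v_1,\dots,v_m$ be the children of $v$. Apply Lemma 4.4, where $U_i$ consists of $v$ and the subtree of $v_i$. Record one separated edge in each of the $m-1$ sets other than the chosen $U_i$. Continue from $u'$ and $v_i$. After $d$ steps we have $(m-1)d$ distinct edges, all separated along one downward path. Extend that path to a leaf. ∎

*Proof of Theorem 4.1.* If $\lambda<41$, a product of $\Omega(s)$ indicators of distinct variables proves the claim. Otherwise $k\ge2^{40}$. Put
$$\rho=\frac{\log s}{\log k},\qquad q=\lfloor k^{1/10}\rfloor,\qquad m=\lfloor2\rho\rfloor,\qquad d=\left\lfloor\frac{\log k}{10\log m}\right\rfloor.$$
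Then $m^d\le k^{1/10}$ and $q^{2m+2}\le s^{3/5}$. The PC above has at most $2k^{1/5}\le k$ shared nodes. Its size is $O(s^{7/10})$, which is at most $s$ for large $s$.

We have $m-1\ge\rho/2$ and $\log q\ge(\log k)/20$, so $q^{(m-1)d}\ge s^{d/40}$. Finally, $\log m\le2\log(2+\rho)$ gives $d\ge(\lambda-1)/20-1\ge\lambda/41$. Proposition 4.5 completes the proof. ∎

## 5 Lower Bounds When Sharing Is Allowed

The next two theorems constrain only the number of shared nodes in the competing PC. Its depth and structure are arbitrary.

**Theorem 5.1.** *For every $k\ge2$ there is a PC of size $O(k^4)$ with at most $k$ shared nodes and the following property. For every $2\le j\le k$, each PC with the same support and at most $k-j$ shared nodes has size $j^{\Omega(\log j)}$.*

**Theorem 5.2.**

*(a) There is a constant $c>0$ such that, for infinitely many $n$, some PC of size $O(n)$ on $n$ variables has the following property. Every PC with the same support and at most $cn$ shared nodes has size $n^{\Omega(\log n)}$.*

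*(b) Fix $0<\delta<1$. For infinitely many $n$, some PC of size $O(n)$ on $n$ variables has the following property. Every PC within total variation distance $1/3$ of it that has at most $n^{1-\delta}$ shared nodes has size $n^{\Omega(\delta\log n)}$.*

Let $G$ be a DAG with one source and one sink, possibly with parallel edges. Its other vertices are called *inner*. Introduce one Boolean variable for each edge. We identify a source–sink path with its indicator vector, and also with the product of its edge variables. Let $P_G$ be the distribution of the path that starts at the source and always follows a uniform outgoing edge.

For an edge set $x$, let $\beta(x)$ be the vector of out-degrees minus in-degrees. The map $\beta$ is linear. Since $G$ is acyclic, $x$ is a source–sink path exactly when $\beta(x)$ is $1$ at the source, $-1$ at the sink, and zero elsewhere.

The following lemmas are proved in Appendix C. The first trades shared nodes for deleted vertices.

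**Lemma 5.3.** *Let $\Psi$ be a PC of size $S$ with $h$ shared nodes whose support consists of source–sink paths of $G$. There is a set $Z$ of at most $h$ inner vertices such that the paths in the support that avoid $Z$, if any, are exactly the monomials of a monotone formula with at most $S$ leaves.*

**Lemma 5.4.** *Let $V_1,\dots,V_L$ be disjoint sets of inner vertices, and let $b,d\ge1$ be integers with $L\ge8b\,4^d$. Consider a random source–sink path whose inner vertices are $v_1\in V_1,\dots,v_L\in V_L$, in this order. Suppose that*
$$\Pr[v_{t+b}=z\mid v_1,\dots,v_t]\le p$$
*for all $1\le t\le L-b$ and all $z$. If all monomials of a monotone formula are source–sink paths, and the random path is among them with probability at least $\eta$, then the formula has at least $\eta\,p^{-(d-1)}$ leaves.*

### 5.1 A Hierarchy in the Number of Shared Nodes

*Proof of Theorem 5.1.* Let $G$ have vertices $0,\dots,k+1$ and all edges $(u,v)$ with $u<v$. Put $f_{k+1}=1$ and
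$$f_u=\frac1{k+1-u}\sum_{v>u}x_{(u,v)}\Bigg(\prod_{\substack{e\ne(u,v)\\ u\le\operatorname{tail}(e)<v}}\bar x_e\Bigg)f_v.$$
The scope of $f_u$ consists of the edges with tail at least $u$. So $f_0$ is a PC for $P_G$ of size $O(k^4)$, and only $f_1,\dots,f_k$ can be shared.

Take a PC of size $S$ with the same support and at most $k-j$ shared nodes. Lemma 5.3 gives a formula with at most $S$ leaves whose monomials are all the source–sink paths of $G-Z$. At least $j$ inner vertices remain.

We may assume that $j$ is large. Put $q=\lfloor\sqrt j\rfloor$. Divide $q^2$ of the remaining vertices, in increasing order, into $q$ groups of size $q$. Choosing one vertex from each group, uniformly and independently, gives a path of $G-Z$. Lemma 5.4 applies with $L=q$, $b=1$, $p=1/q$ and $\eta=1$. It yields $S\ge q^{\Omega(\log q)}=j^{\Omega(\log j)}$. ∎

### 5.2 Construction of the Linear-Size Circuits

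We use two known facts.

- **Depth-robust graphs [16].** There are constants $c_0,\Delta>0$ such that, for infinitely many $M$, some DAG on $M$ vertices with maximum degree at most $\Delta$ retains a directed path with at least $M^{1/3}$ vertices after any $c_0M$ or fewer vertices are deleted.
- **Expanders** (see [5]). For a constant $D$ and every large $q$, there is a $D$-regular bipartite multigraph with $q$ vertices on each side whose normalized biadjacency matrix $A$ satisfies $\|A-E\|_2\le1/8$. Here every entry of $E$ is $1/q$.

Put $b=\lceil\log_8q\rceil$. Since $A^b-E=(A-E)^b$, every entry of $A^b$ is at most $2/q$.

Given a bounded-degree DAG $G_0$ on $M\le q$ topologically numbered vertices, replace each vertex by a *fibre* of $q$ vertices. Replace each edge by a copy of the expander, directed the same way. We obtain $G$ by adding a source and a sink as specified below. In both cases $G$ has $n=\Theta(Mq)$ edges.

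The distribution $P_G$ has a PC of size $O(n)$. Regard the source and sink as fibres $0$ and $M+1$, and let $E_i$ be the set of edges leaving fibre $i$. Prefix and suffix products of negated indicators compute all the monomials
$$o_e=x_e\prod_{e'\in E_i\setminus\{e\}}\bar x_{e'}\qquad(e\in E_i)$$
in size $O(|E_i|)$, together with the product of all negated indicators of $E_i$.

Let $N_{i,i'}$ be the product of the negated indicators of all $E_h$ with $i<h<i'$. All these products together cost a further $O(M^2)=O(n)$. Put $f_{\mathrm{sink}}=1$. For $u$ in fibre $i$, let $f_u$ be the uniform mixture of $o_eN_{i,i'}f_v$ over the edges $e=(u,v)$, where $i'$ is the fibre of $v$. This is smooth and decomposable, and the source computes $P_G$.

*Proof of Theorem 5.2(a).* Let $G_0$ be the depth-robust graph, and take $q=M$. Join the source to every fibre vertex, and every fibre vertex to the sink. Choose $c$ so that $cn\le c_0Mq/16$.

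Take a PC of size $S$ with the same support as $P_G$ and at most $cn$ shared nodes. Let $Z$ be given by Lemma 5.3. At most $c_0M$ fibres contain more than $q/16$ vertices of $Z$. So there is a path in $G_0$ with $L\ge M^{1/3}$ vertices whose fibres $V_1,\dots,V_L$ each contain at most $q/16$ vertices of $Z$.

Define bad sets backwards. Let $B_L=Z\cap V_L$. Let $B_t$ consist of $Z\cap V_t$ and the vertices of $V_t$ that send more than half of their edges to $V_{t+1}$ into $B_{t+1}$.

We claim that $|B_t|\le q/8$. Assume this for $B_{t+1}$, and put
$$\phi=\mathbf 1_{B_{t+1}}-\frac{|B_{t+1}|}{q}\mathbf 1.$$
Then $\|\phi\|_2^2\le q/8$ and $E\phi=0$, so $\|A\phi\|_2^2\le q/512$. A vertex with more than half of its edges into $B_{t+1}$ has $(A\phi)_v>3/8$. There are at most $q/72$ such vertices. Hence $|B_t|\le q/16+q/72\le q/8$.

Go from the source to a fixed vertex of $V_1\setminus B_1$. From $V_t\setminus B_t$, follow a uniform edge into $V_{t+1}\setminus B_{t+1}$. From $V_L$, go to the sink. This random path always avoids $Z$. Each transition probability is at most twice the corresponding entry of $A$. Each $b$-step transition probability is therefore at most
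$$2^b\cdot\frac2q\le4q^{-2/3}.$$
Apply Lemma 5.4 with $p=4q^{-2/3}$, $\eta=1$ and $d=\lfloor\log_4(L/8b)\rfloor=\Omega(\log M)$. Since $n=\Theta(M^2)$, we obtain $S\ge n^{\Omega(\log n)}$. ∎

*Proof of Theorem 5.2(b).* Let $G_0$ be a directed path with $M=\lceil q^\delta\rceil$ vertices. Join the source to the first fibre and the last fibre to the sink. Then $n=\Theta(q^{1+\delta})$, so $n^{1-\delta}\le q/6$ for large $q$.

Given a competing PC, apply Lemma 4.3 with $\sigma=\beta$, and then Lemma 5.3. Under $P_G$, each inner vertex is visited with probability $1/q$. So the path meets $Z$ with probability at most $1/6$. It is therefore a monomial of the resulting formula with probability at least $1/3-1/6=1/6$. Lemma 5.4 with $L=M$, $p=2/q$ and $\eta=1/6$ gives the bound. ∎

## 6 Conclusion

The worst-case cost of removing all $k$ shared nodes from a PC of size $s$ is $s^{\Theta(\lambda(s,k))}$. It is polynomial precisely for polylogarithmic $k$. At the other end of the range, the quasi-polynomial cost of exact conversion persists even when linearly many shared nodes may remain.

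Our bounds do not determine the constants in the exponents, and the lower bounds use nonnegative weights. Theorems 5.1 and 5.2(a) also require the exact support. How many shared nodes are needed to approximate every linear-size PC in polynomial size? Theorem 5.2(b) places the answer between $n^{1-o(1)}$ and $O(n)$.

## A Missing proofs in Section 3

### A.1 Proof of Lemma 3.3

Descend through $F_g$, giving each node the subset of $C$ whose symbols must be used below it. The root receives $C$, and a sum passes its subset to every child.

At a product, the symbol $y_c$ can occur only below a child whose scope contains the scope of $c$. There is at most one such child. If some required $c$ has none, replace the product by zero. Otherwise the subset splits uniquely among the children.

Replace a leaf $y_c$ by 1 if it receives exactly $\{c\}$. Keep a leaf unchanged if it receives the empty set and is not a symbol from $H$. Replace every other leaf by zero.

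By induction, this formula computes $F_g[C,H]$, and no node has been copied. After zero subformulas are deleted, every remaining leaf lies in a surviving parse tree. ∎

### A.2 Proof of Lemma 3.4

Give $u\in\mathcal G$ the *level* $\lfloor\mu(u)/\theta\rfloor$, and call it *heavy* if its level is positive. Let $H$ be the set of heavy shared nodes. If $v$ is not heavy, the claim holds by the definition of $t(\theta)$. Assume it is heavy.

Fix a parse tree of $v$. Its *skeleton* is the tree on its $\mathcal G$-nodes in which the children of $g$ are the nodes whose symbols are used in $F_g$. By (1), the level of a node is at least the sum of the levels of its skeleton children. So a heavy node has at most one skeleton child of its own level.

The heavy nodes therefore split into maximal downward paths of constant level, which we call *bridges*. A bridge may consist of one node. Every heavy node that hangs from a bridge hangs from its bottom node: by (1), a node with a child of its own level has no other heavy child.

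The bridges form a rooted tree. The level of a bridge exceeds that of each child and is at least the sum of their levels. A bridge of level $\ell$ consequently has at most $2\ell-1$ bridges in its subtree. This follows by induction:

- With no children, the count is 1.
- With one child, it is at most $1+(2(\ell-1)-1)$.
- With two or more children, it is at most $1+(2\ell-2)$.

Since $v$ has level less than $r$, there are fewer than $2r$ bridges.

Record each bridge by its top node, its bottom node, and the bottom node of its parent bridge, or a blank for the root bridge. Call this set of triples the *outline* of the parse tree. There are fewer than $K^3$ possible triples, so there are at most $K^{6r}$ outlines.

Fix an outline that occurs. For a bridge with top $c$ and bottom $c'$, let $C(c')$ be the set of tops of its child bridges. We claim that the sum of all parse trees with this outline is
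$$\prod_{\text{bridges }(c,c')}\partial_{c'}f_c\cdot F_{c'}[C(c'),H],\tag{2}$$
with each remaining symbol $y_z$ replaced by $f_z$.

Cutting a parse tree at the tops and bottoms of its bridges gives exactly one term of (2). Conversely, consider any context from $c$ to $c'$. The $\mathcal G$-nodes on its path from $c$ to $c'$ have measure between $\mu(c')$ and $\mu(c)$, so they all have the same level. By (1), every $\mathcal G$-node $z$ off this path has
$$\mu(z)<\mu(c)-\mu(c')<\theta,$$
so it is not heavy. In $F_{c'}[C(c'),H]$, the only heavy children of $c'$ are those in $C(c')$, and they have smaller level. Every term of (2) therefore reassembles into one parse tree with the prescribed outline. This proves the claim.

Each derivative in (2), and each substituted $f_z$, has a formula with at most $t(\theta)$ leaves. The bottom nodes are distinct, so by Lemma 3.3 the selected private formulas have at most $s$ leaves in total. Thus (2) has a formula with at most $(s+2r)t(\theta)$ leaves. Summing over outlines proves the lemma. ∎

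### A.3 Proof of Lemma 3.5

Lemma 3.4 handles the polynomials $f_v$. Consider $\partial_wf_v$ with $\mu(v)-\mu(w)<r\theta$.

In a context from $v$ to $w$, give each $\mathcal G$-node $u$ on the path from $v$ to $w$ the level $\lfloor(\mu(u)-\mu(w))/\theta\rfloor$. These nodes split into $h\le r$ maximal runs of constant level. Write their tops and bottoms as $(c_1,c_1'),\dots,(c_h,c_h')$, so that $c_1=v$ and $c_h'=w$. There are at most $K^{2r}$ such lists.

Every context from $c_i$ to $c_i'$ stays at one level along its path. So the contexts with a given list sum to
$$\prod_{i=1}^{h}\partial_{c_i'}f_{c_i}\cdot\prod_{i=1}^{h-1}F_{c_i'}[\{c_{i+1}\},\{c_{i+1}\}],$$
again with each remaining $y_z$ replaced by $f_z$.

Each derivative has $\mu(c_i)-\mu(c_i')<\theta$. Each remaining symbol $y_z$ occurs in a parse tree together with $y_{c_{i+1}}$, so the scope of $z$ is disjoint from that of $w$. By (1), $\mu(z)<\mu(v)-\mu(w)<r\theta$, and Lemma 3.4 applies to $f_z$. The total number of leaves is at most
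$$K^{2r}(s+r)\cdot K^{6r}(s+2r)\,t(\theta).\qquad∎$$

## B Missing proofs in Section 4

### B.1 Proof of Lemma 4.3

Make products binary and normalize $\Psi$. Each node $u$ then defines a distribution on assignments to its scope. Extend these assignments by zeros, and let $\nu_u$ be the distribution of their image under $\sigma$.

Say that $u$ has *majority value* $\tau_u$ if $p_u=\nu_u(\tau_u)>1/2$. At every sum node with a majority value, delete the edges to children that do not have that same majority value. Leave all other weights unchanged.

We claim that, at a node $u$ with a majority value, every surviving parse tree has image $\tau_u$, and the surviving parse trees have total weight at least $2p_u-1$. This is clear at leaves.

Let $u$ be a sum with children $u_i$ and weights $\alpha_i$. A deleted child has $\nu_{u_i}(\tau_u)\le1/2$. By induction, the surviving weight is at least
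$$\sum_{i\text{ kept}}\alpha_i\bigl(2\nu_{u_i}(\tau_u)-1\bigr)\ge\sum_i\alpha_i\bigl(2\nu_{u_i}(\tau_u)-1\bigr)=2p_u-1.$$

Let $u$ be a product. Then $\nu_u$ is the convolution of the distributions of its children. The largest probability in a convolution is at most the largest probability in either factor. So both children have majority values, say $\tau_1$ and $\tau_2$, with probabilities $p_1,p_2>1/2$.

If $\tau_1+\tau_2\ne\tau_u$, then $p_u\le p_1(1-p_2)+(1-p_1)p_2<1/2$, a contradiction. Hence $\tau_u=\tau_1+\tau_2$, and $p_u\le p_1p_2+(1-p_1)(1-p_2)$. The last inequality is equivalent to
$$2p_u-1\le(2p_1-1)(2p_2-1),$$
which completes the induction.

Let $Q$ be the distribution of $\Psi$, and put $\gamma=1-Q(\mathcal C)\le1/3$. The root has majority value $\sigma_0$. The support $\mathcal S$ of the pruned circuit therefore lies in $\mathcal C$ and satisfies $Q(\mathcal S)\ge1-2\gamma$. It follows that $Q(\mathcal C\setminus\mathcal S)\le\gamma$, and so $P(\mathcal C\setminus\mathcal S)\le\gamma+1/3\le2/3$. Deleting edges creates no shared nodes. ∎

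### B.2 Proof of Lemma 4.4

Incomparable nodes carry disjoint sets. So the nodes carrying all of $U_i$ form a downward path from the root. Let $u_i$ be the lowest of them, which is at or below $u$.

Since $|U_i|\ge2$, the node $u_i$ is not a leaf. By minimality it has two children, and both meet $U_i$. As $U_i$ is connected, $u_i$ separates one of its edges.

All of $u_1,\dots,u_m$ carry the common vertex, so they lie on one downward path. Choose $i$ so that $u_i$ is lowest, and put $u'=u_i$. ∎

## C Missing proofs in Section 5

### C.1 Proof of Lemma 5.3

Set all negated indicators to 1. The monomials of the output are now exactly the paths in the support. By Lemma 2.1, all monomials of a node $u$ are completed to source–sink paths by one common edge set. Each is therefore a subset of a source–sink path, and they all have the same image under $\beta$. Denote this image by $\beta(u)$.

For each shared node $g$ such that $\beta(g)$ is nonzero at some inner vertex, put one such vertex into $Z$. Set all variables of edges incident to $Z$ to zero. Each of these shared nodes now computes zero, since each of its monomials contains an edge at the chosen vertex. The output consists of the paths in the support that avoid $Z$.

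For every other shared node, $\beta$ vanishes at all inner vertices. A subset of a source–sink path with this property is either empty or the whole path, and the value of $\beta$ at the source tells which. So the node is either *constant*, or *full*, meaning that all its monomials are source–sink paths. Count the root as full too.

For each full $g\in\mathcal G$, form $F'_g$ from its private formula under the above substitutions. Replace the symbols of constant nodes by their values, and all other symbols by zero. Every monomial of $F'_g$ is a path in the support that avoids $Z$.

Conversely, take a parse tree of such a path. Its full $\mathcal G$-nodes lie on one downward path, since each of them contains all edges of the given path. If $g$ is the lowest of them, the path is a monomial of $F'_g$.

Hence $\sum_gF'_g$ has exactly the required monomials. It has at most $S$ leaves, since it uses each private formula at most once. ∎

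### C.2 Proof of Lemma 5.4

Make products binary. As in C.1, each node $u$ of the formula has a well-defined vector $\beta(u)$.

For a leaf $\ell$, let $W(\ell)$ be the set of inner vertices at which $\beta(u)$ is nonzero for some child $u$ of a product ancestor of $\ell$. Every path with a parse tree through $\ell$ visits all of $W(\ell)$.

Call $\ell$ *rich* if $W(\ell)$ contains $d$ vertices from sets $V_t$ whose indices differ pairwise by at least $b$. Condition on these vertices in order. The hypothesis shows that the random path visits all of them with probability at most $p^{d-1}$. By a union bound, it suffices to find a rich leaf in every parse tree of every possible value of the random path.

Fix such a path and parse tree. Let $\mathcal T$ be the undirected path whose vertices are the $L+1$ edges of the given path. The $t$-th edge of $\mathcal T$ joins the two edges that meet at $v_t$. The parse tree is a decomposition of $\mathcal T$. If a product separates the $t$-th edge of $\mathcal T$, then $\beta$ is nonzero at $v_t$ for its children.

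Start at the root of the parse tree, with a subpath of $\mathcal T$ that has $8b\,4^d$ edges. Suppose the current node carries the current subpath, which has $h$ edges. Apply Lemma 4.4 to its two halves, which share their middle vertex. Record a separated edge in the half that is not chosen. Continue from $u'$ with the middle half of the chosen half.

The new subpath has $h/4$ edges and lies at distance at least $h/8\ge b$ from the recorded edge. After $d$ steps, we have recorded $d$ edges whose indices differ pairwise by at least $b$. All are separated along one downward path of the parse tree. Extending that path to a leaf gives a rich leaf. ∎
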